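# On recovering an undirected hypergraph from its domain of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask whether the domain of attraction of a discrete-time polynomial system determines the hypergraph on which the system runs. We consider undirected $k$-uniform hypergraphs with nonnegative weights and known $k\ge3$. If no principal curvature of the boundary of the domain vanishes at a point nearest to the origin, then the Taylor polynomial of order $k$ of the boundary at that point determines every weight, by an explicit recursion. For fixed $k$ and a growing number of nodes, almost all simple hypergraphs are determined by their domains. Nevertheless, for every $k\ge 3$ some non-isomorphic hypergraphs share a domain. A Z-identity feedback removes all exceptions: the domains for any two nonnegative gains determine the hypergraph. For non-uniform hypergraphs with hyperedges of size at most $k$, we show that $k-1$ large gains suffice within any compact family whose pairwise matrices are stable, irreducible and positive semidefinite.

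**Index Terms—** Hypergraphs, Polynomial systems, Z-eigenvalues, Domain of attraction, Identifiability

## I. Introduction

Polynomial systems on hypergraphs describe processes, such as contagion, in which agents act in groups. A basic object attached to such a system is the set of initial conditions from which the activity dies out. Cui, Zhang, Jardón-Kojakhmetov and Cao [1] showed that a Perron-Z-eigenpair of an irreducible adjacency tensor yields a box inside this domain of attraction, and they resized the box by a Z-identity feedback. Chen [2] computed the domain exactly for orthogonally decomposable tensors. Recent continuous-time results appear in [3], [4]. All these works pass from the hypergraph to the domain.

Here we ask the reverse question: *if one only learns which initial conditions die out, can one tell what the hypergraph is?* Reconstruction methods such as [5], [6] use state trajectories, whereas in our setting no state is observed after time zero. We show that the answer can usually be read off near one point, the corner of the box of [1] for the largest Z-eigenvalue.

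The closest results we know belong to complex dynamics. Beardon [7] described polynomials with equal Julia sets, and Ye [8] studied rational maps with equal measures of maximal entropy. Zhang [9] compared local stable manifolds to prove that a general regular polynomial map of $\mathbb C^n$ is determined, among maps of its degree, by its equilibrium measure. These results use complex data. Moreover, the general maps of [9] are not homogeneous, and the map of a simple $k$-uniform hypergraph with $k\ge3$ is never regular, because it vanishes on the coordinate axes.

*Contributions:* First, for undirected uniform hypergraphs with nonnegative weights, we find exactly what the expansion of order $k$ of the boundary at a nearest point determines. This gives a reconstruction whenever the curvatures are nonzero (Theorem 1). Second, we prove that almost all simple uniform hypergraphs are identifiable, but not all (Theorems 2–4). Third, we show that feedback identifies every uniform hypergraph of this class (Theorem 5) and, under assumptions on the pairwise terms, the members of a compact non-uniform family (Theorem 6).

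*Notation:* $\mathbb R^n_+$ is the nonnegative orthant, and vector inequalities are entrywise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\rho$ the spectral radius, and $\mathbf 1$ the all-ones vector. A form is a homogeneous polynomial. Throughout, $n$ and $k\ge3$ are known, and $d=k-1$.

## II. Preliminaries on tensors and hypergraphs

We regard a supersymmetric tensor $A$ of order $k$ and dimension $n$ as a symmetric $k$-linear form. Its contraction with $j$ copies of $x$ is $Ax^j$. Thus $Ax^k$ is a scalar, $Ax^{k-1}$ a vector, and $Ax^{k-2}$ a matrix. We say that $A$ is *supported on* a subspace if $Ax^k$ depends only on the orthogonal projection of $x$ onto that subspace.

**Lemma 1 (Banach [10]).** For a supersymmetric tensor $A$, the maximum of $|A(x_1,\dots,x_k)|$ over unit vectors equals $\|A\|:=\max_{\|x\|=1}|Ax^k|$.

Let $\mathcal H$ be the set of nonzero, nonnegative, supersymmetric tensors of order $k$ and dimension $n$. These represent weighted undirected $k$-uniform hypergraphs, with repeated nodes allowed in a hyperedge. We do not assume irreducibility. A hypergraph is *simple* if it is unweighted and each hyperedge has $k$ distinct nodes. Its tensor is normalized so that
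$$(Ax^{k-1})_i=\sum_{e\ni i}\ \prod_{j\in e\setminus\{i\}}x_j .$$

For $A\in\mathcal H$ and $\lambda=\|A\|$, some unit vector $\delta\ge0$ satisfies $A\delta^k=\lambda$, and hence $A\delta^{k-1}=\lambda\delta$. We call any such $(\lambda,\delta)$ a *dominant eigenpair*.

## III. Domains of attraction of polynomial systems on hypergraphs

For $A\in\mathcal H$, consider
$$x^+=f(x)=Ax^{k-1},\qquad \Omega_A=\{x\in\mathbb R^n_+: f^t(x)\to0\}.\tag{1}$$
We call $A$ *identifiable* if $B\in\mathcal H$ and $\Omega_B=\Omega_A$ imply $B=A$.

**Lemma 2.** Let $A\in\mathcal H$, $\lambda=\|A\|$ and $r=\lambda^{-1/(k-2)}$.

1. A unit vector $x\ge0$ with $\|f(x)\|=\lambda$ is a dominant eigenvector. The points of $\mathbb R^n_+\setminus\Omega_A$ nearest to the origin are exactly the equilibria $r\delta$, with $\delta$ dominant.
2. For dominant $\delta$, the restriction $M$ of $(d/\lambda)A\delta^{k-2}$ to $\delta^\perp$ has all its eigenvalues in $[-1,1]$.

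*Proof.* Replacing $A$ by $A/\lambda$ divides the domain by $r$, so assume $\lambda=r=1$.

1) Let $x\ge0$ and $x'=f(x)$ be unit vectors, and suppose $x'\ne x$. The third-order tensor $C=Ax^{k-3}$ is nonnegative and has norm at most one. The symmetric matrix $Cx$ has norm at most one and maps $x$ to $x'$, so it maps $x'$ to $x$. For $v=(x-x')/\|x-x'\|$ we get $C(v,v,x)=-1$, and therefore $C(|v|,|v|,x)\ge1$. By Cauchy–Schwarz,
$$Cv^2=-x,\qquad C|v|^2=x.$$
Split $v=v_+-v_-$ into positive and negative parts. Adding the two equations gives $Cv_+^2+Cv_-^2=0$, so both nonnegative terms vanish. Expanding then gives $Cv^3=0$. This contradicts $Cv^3=-x^\top v<0$. Hence $f(x)=x$.

By Lemma 1, $\|f(x)\|\le\|x\|^d$, so the open unit ball is attracted to the origin. A unit vector $x\ge0$ that is not attracted must have $\|f(x)\|=1$, and so is dominant. Conversely, dominant eigenvectors are equilibria.

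2) The bound $M\preceq I$ is the second-order condition for a maximum of $Ax^k$ on the sphere (cf. [11]). Put $J=dA\delta^{k-2}$, and let $\sigma$ be the support of $\delta$. Since $J$ is nonnegative and $J\delta=d\delta$, it is block diagonal with respect to $\sigma$ and its complement.

The complementary block acts within $\delta^\perp$, so its eigenvalues are at most $1$. By the Perron–Frobenius theorem they are at least $-1$. For $y$ supported in $\sigma$, set $x_i(\tau)=\delta_i e^{\tau y_i/\delta_i}$ on $\sigma$ and $x_i(\tau)=0$ elsewhere. Then $Ax(\tau)^k/k$ is a nonnegative combination of exponentials. Its second derivative at zero, $y^\top Jy+\|y\|^2$, is therefore nonnegative. ∎

Thus the domain reveals $\lambda$ and all dominant eigenvectors. To study its boundary, we work in a setting that also covers feedback. Let $F$ be positively homogeneous of degree $k$ and analytic near a unit vector $\delta\ge0$. Assume that $f=\nabla F$ is a continuous order-preserving map of $\mathbb R^n_+$ into itself, with
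$$\|f(x)\|\le\|x\|^d,\qquad f(\delta)=\delta,\qquad \|M\|\le1,\quad M:=f'(\delta)|_{\delta^\perp}.\tag{2}$$
By Lemma 2, this holds for $F=Ax^k/(k\lambda)$. We use this normalization from now on, so lengths are measured in units of $r$.

Let $\Omega$ be the domain of attraction in the orthant, and set
$$\phi(x)=\inf\{c>0:x/c\in\Omega\}.$$
This function is order-preserving and homogeneous of degree one, and it satisfies $\phi(\delta)=1$ and $\phi\circ f=\phi^d$. Its logarithm is a real counterpart of the Green function of [12]. The set $\Omega=\{\phi<1\}$ is open in the orthant. So is $\{\phi>1\}$, since nonnegative points close to $x$ dominate $(1-\epsilon)x$. Hence the boundary of $\Omega$ in the orthant is $\{\phi=1\}$.

The set $Y=\{y\perp\delta:\delta+y\ge0\}$ is convex, contains $0$, and has nonempty interior in $\delta^\perp$. For small $y\in Y$, define
$$g(y)=\log\phi(\delta+y),\qquad u(y)=F(\delta+y)=\tfrac1k+\sum_{m\ge2}u_m(y),$$
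where $u_m$ is a form of degree $m$ and $u_2=\frac12y^\top My$. The function $g$ is the data, since the boundary consists of the points $e^{-g(y)}(\delta+y)$. The function $u$ is the unknown.

Euler's identity gives $f(\delta+y)=a(y)\delta+\nabla u(y)$, with $a=1+\sum_{m\ge2}(k-m)u_m$. With $T=\nabla u/a$, the relation $\phi\circ f=\phi^d$ becomes
$$d\,g(y)=\log a(y)+g(T(y)).\tag{3}$$
The fixed point $0$ of $T$ need not be attracting, but $g$ still has a Taylor expansion.

**Lemma 3.** Under (2), there are unique forms $g_m$ of degree $m$ such that, for every $N\ge2$,
$$g(y)=g_2(y)+\dots+g_N(y)+O(\|y\|^{N+1}),\qquad y\in Y.$$
We have $g_2=\frac12y^\top Sy$, where
$$S=(k-2)M(dI-M^2)^{-1}.\tag{4}$$
For $m\ge3$,
$$d\,g_m(y)-g_m(My)=\mathcal L_mu_m+\Gamma_m,\qquad \mathcal L_m=(k-m)+(SMy)^\top\nabla .\tag{5}$$
Here $\Gamma_m$ depends only on the $u_j$ and $g_j$ with $j<m$, and $\Gamma_3=0$.

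*Proof.* We first solve (3) by a formal series $\sum_{m\ge2}g_m$. Choose orthonormal coordinates in which $M=\operatorname{diag}(\mu_i)$. The operator $q\mapsto dq-q\circ M$ multiplies the monomial $y^\alpha$ by $d-\mu^\alpha\ge1$. So there is a unique solution, found degree by degree.

In degree two, $dS-MSM=(k-2)M$, which gives (4). In degree $m\ge3$, the form $u_m$ occurs exactly twice: as $(k-m)u_m$ in $\log a$, and as $(SMy)^\top\nabla u_m$ in $g_2(T)$. Apart from $g_m(My)$, all remaining terms involve only lower indices, and there are none when $m=3$. This gives (5).

It remains to compare $g$ with the series. Near zero in $Y$, $g$ is bounded, because $\delta+y\ge(1-C\|y\|)\delta$ and $\phi\le\|\cdot\|$. Also, $T$ maps small elements of $Y$ into $Y$. The error $E=g-g_2-\dots-g_N$ thus satisfies
$$E(y)=d^{-1}E(T(y))+O(\|y\|^{N+1}).$$
Choose $b>1$ with $b^{N+1}<d$. Since $\|M\|\le1$, there is a small $\eta>0$ such that $\|T(y)\|\le b\|y\|$ for $\|y\|\le\eta$. Let $t$ be the largest integer with $b^t\|y\|\le\eta$. Iterating $t$ times gives
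$$|E(y)|\le Cd^{-t}+C\|y\|^{N+1}\sum_{j\ge0}(b^{N+1}/d)^j .$$
Since $d^{-t}\le(b\|y\|/\eta)^{N+1}$, the expansion follows. It is unique because it determines each $g_m$ on $Y$, which has nonempty interior. ∎

The matrix $S$ is the second fundamental form of the boundary at $\delta$. Its eigenvalues, the principal curvatures, are
$$\kappa_i=\frac{(k-2)\mu_i}{k-1-\mu_i^2}.\tag{6}$$
They are all nonzero exactly when $A\delta^{k-2}$ is nonsingular.

## IV. Identification of uniform hypergraphs

We can now say exactly what the expansion up to order $k$ determines.

**Theorem 1.** Let $A,B\in\mathcal H$ have a common dominant eigenpair $(\lambda,\delta)$, and let $K=\ker A\delta^{k-2}$. Then $g^A_m=g^B_m$ for $2\le m\le k$ if and only if $B-A$ is supported on $K$.

In particular, if $A\delta^{k-2}$ is nonsingular for some dominant $\delta$, then $A$ is identifiable. It is determined by the point $r\delta$ and the forms $g_2,\dots,g_k$.

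*Proof.* Note that $K=\ker M$. Suppose the forms agree. The map $\mu\mapsto\kappa$ in (6) is strictly increasing on $[-1,1]$. By Lemma 2, $S$ therefore determines $M$, and $u_2^A=u_2^B$.

The operator $\mathcal L_m$ multiplies $y^\alpha$ by
$$k-m+\sum_i\alpha_i\kappa_i\mu_i .\tag{7}$$
By (6), $\kappa_i\mu_i\ge0$, with equality only when $\mu_i=0$. Hence $\mathcal L_m$ is invertible for $m<k$, and $\ker\mathcal L_k$ consists of the forms in the variables of $K$ alone.

Induction on (5) gives $u_m^A=u_m^B$ for $m<k$, and then $u_k^B-u_k^A\in\ker\mathcal L_k$. Both $u^A$ and $u^B$ have degree at most $k$, so by homogeneity $B-A$ is supported on $K$.

Conversely, if $B-A$ is supported on $K$, then $u^B-u^A$ is a form of degree $k$ in $\ker\mathcal L_k$. Equations (4) and (5) then give the same $g_2,\dots,g_k$. The last assertion follows because equal domains have equal dominant eigenpairs, by Lemma 2. ∎

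The proof is a reconstruction procedure: invert (6), and then solve (5) for $u_3,\dots,u_k$ by dividing by the numbers (7). For quadratic systems it gives a closed formula.

**Corollary 1.** Let $k=3$, and suppose all $\kappa_i$ are nonzero. In principal coordinates write $g_3=\sum_{i\le j\le l}c_{ijl}y_iy_jy_l$. Then $\mu_i=4\kappa_i/(1+\sqrt{1+8\kappa_i^2})$, and
$$\frac r3A(x_0\delta+y)^3=\frac{x_0^3}3+\frac{x_0}2\sum_i\mu_iy_i^2+\sum_{i\le j\le l}\frac{(2-\mu_i\mu_j\mu_l)\,c_{ijl}}{\kappa_i\mu_i+\kappa_j\mu_j+\kappa_l\mu_l}\,y_iy_jy_l .$$

*Remark 1.* The order $k$ cannot be lowered when $n\ge2$. Near the all-ones tensor, the dominant eigenvector is a unique nondegenerate maximizer in the orthant. A small change of $u_k$ then preserves positivity, the dominant eigenpair, and $g_2,\dots,g_{k-1}$.

*Remark 2.* Nonsingularity holds for Lebesgue-almost every $A\in\mathcal H$. Indeed, the tensors that have a given unit eigenvector $\delta$ and satisfy $\det A\delta^{k-2}=0$ form a set of codimension $n$, while $\delta$ has only $n-1$ parameters. This says nothing about simple hypergraphs, which form a finite set.

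When some curvatures vanish, the next order of the expansion gives a further constraint.

**Theorem 2.** Suppose $A\in\mathcal H$ is not identifiable. Let $\delta$ be dominant and $K=\ker A\delta^{k-2}$. Then there is a nonzero $z\in K$ such that the bilinear form $A\delta^{k-3}z$ vanishes on $K^\perp\times K^\perp$. In particular,
$$\operatorname{rank}(A\delta^{k-3}z)\le2\dim K .$$

*Proof.* Let $B\ne A$ have the same domain. By Theorem 1, $D=u^B-u^A$ is a nonzero form of degree $k$ in the variables of $K$. The two systems have the same $a$ and $g$, and $T_B=T_A+\nabla D/a$. By (3), $g(T_B)=g(T_A)$ as formal series.

Since $\nabla D$ takes values in $K=\ker S$, we have $g_2(T_B)=g_2(T_A)$. The terms of degree $k+1$ therefore give
$$\nabla g_3(My)^\top\nabla D(y)=0.$$
The first factor depends only on the component of $y$ in $\operatorname{Im}M$, and the second only on its component in $K$. Let $z$ be any nonzero value of $\nabla D$. Then $\partial_zg_3=0$ on $\operatorname{Im}M$.

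Differentiate (5), with $m=3$, along $z$, and restrict to $\operatorname{Im}M$. Since $Mz=0$, the quadratic form $q=\partial_zu_3|_{\operatorname{Im}M}$ satisfies
$$(k-3)q+(SMy)^\top\nabla q=0.$$
As $SM$ is positive definite on $\operatorname{Im}M$, this forces $q=0$. Now $u_3$ is a positive multiple of $A\delta^{k-3}y^3$, so $A\delta^{k-3}z$ vanishes on $\operatorname{Im}M\times\operatorname{Im}M$. This matrix also annihilates $\delta$, and $K^\perp=\mathbb R\delta\oplus\operatorname{Im}M$. ∎

**Theorem 3.** Fix $k\ge3$. The proportion of simple $k$-uniform hypergraphs on $n$ labelled nodes that are identifiable tends to one as $n\to\infty$.

*Proof.* Include each hyperedge independently with probability $1/2$. Identifiability is unaffected by scaling, so write $A=E+R$. Here $E$ is the indicator of tuples with distinct indices, and $R$ carries one independent sign for each $k$-set. The estimates below hold with probability tending to one.

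For a unit vector $x$, Hoeffding's inequality gives $\Pr(|Rx^k|>t)\le2\exp(-t^2/(2\,k!))$. Lemma 1 and a $1/(2k)$-net of the sphere then give $\|R\|=O(\sqrt n)$. Summing over pairs of coinciding indices gives $\|\mathbf 1^{\otimes k}-E\|\le\binom k2n^{k/2-1}$. Thus, with $e=\mathbf 1/\sqrt n$,
$$A=n^{k/2}e^{\otimes k}+N,\qquad\|N\|=O(n^{k/2-1}).$$
So $\lambda\sim n^{k/2}$, and projecting $A\delta^{k-1}=\lambda\delta$ onto $e^\perp$ yields $\|\delta-e\|=O(1/n)$.

Let $P$ be the projection onto $e^\perp$. We have $Ee^{k-2}=c_n(\mathbf 1\mathbf 1^\top-I)$, where $c_n=n^{k/2-1}(1+O(1/n))$. Replacing $\delta$ by $e$ in $N\delta^{k-2}$ gives
$$P(A\delta^{k-2})P=P(Re^{k-2}-c_nI)P+O(n^{k/2-2}).\tag{8}$$

If $k\ge4$, this is negative definite on $e^\perp$. Then $A\delta^{k-2}$ has $n-1$ negative eigenvalues and the eigenvalue $\lambda>0$, so Theorem 1 applies.

Now let $k=3$. We show that $\dim K=o(n)$, while $Az$ has rank at least a constant times $n$ for every nonzero $z\in K$. Theorem 2 then finishes the proof.

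*The kernel is small.* Put $Q=R\mathbf 1/n$. By (8), $\|(Q-I)z\|=O(1/n)\|z\|$ for all $z\in K$ orthogonal to $e$ and $Re^2$. So $Q$ has at least $\dim K-2$ eigenvalues within $O(1/n)$ of $1$.

We apply Wigner's moment method, as done for hypergraphs in [13]. The number $n^m\,\mathbb E\operatorname{tr}Q^m$ counts the cyclic sequences $(i_t,l_t)_{t=1}^m$ in which the sets $\{i_t,i_{t+1},l_t\}$ are triples, each occurring an even number of times. It is zero for odd $m$. For $m=2h$, the triples are connected and cover at most $2h+1$ nodes. Equality holds exactly when $(i_t)$ traverses a tree with $h$ edges, once in each direction, and each edge has its own new third node. Hence $n^{-1}\mathbb E\operatorname{tr}Q^{2h}$ tends to the $h$-th Catalan number.

The expected spectral distribution of $Q$ thus tends to the semicircle law, which has no atom at $1$. By Markov's inequality, $\dim K/n\to0$ in probability.

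*The ranks are large.* For a fixed unit $z$, $\|Rz\|_F$ is a convex $\sqrt6$-Lipschitz function of the signs, with mean square $(n-1)(n-2)$. Talagrand's inequality [14] states that a convex $L$-Lipschitz function of independent signs deviates from its median by $t$ or more with probability at most $4\exp(-t^2/(16L^2))$. Hence $\Pr(\|Rz\|_F<n/2)\le4\exp(-cn^2)$ for some $c>0$.

The map $z\mapsto\|Rz\|_F$ has Lipschitz constant at most $\sqrt n\|R\|=O(n)$. A union bound over a net of small constant mesh therefore gives $\|Rz\|_F\ge n/4$ for all unit $z$.

A unit $z\in K$ is orthogonal to $\delta$, so $\mathbf 1^\top z=O(n^{-1/2})$. The matrix $Ez$ has zero diagonal and off-diagonal entries $\mathbf 1^\top z-z_i-z_j$, so $\|Ez\|_F=O(\sqrt n)$. Consequently,
$$\operatorname{rank}(Az)\ge\frac{\|Az\|_F^2}{\|Az\|^2}\ge c'n$$
for a constant $c'>0$. ∎

Exceptions exist in every order. The next construction uses a modular twist in the spirit of Cai, Fürer and Immerman [15].

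**Theorem 4.** For every $k\ge3$ there are two connected, non-isomorphic, simple $k$-uniform hypergraphs on $n=k(k+1)$ nodes whose systems have the same domain of attraction in all of $\mathbb R^n$.

*Proof.* Take the node set $\{0,\dots,k\}\times\mathbb Z_k$. For $c\in\{0,1\}$, let the hyperedges of $H_c$ be the sets $\{(v_1,a_1),\dots,(v_k,a_k)\}$ with distinct $v_i$ and $\sum a_i=c$. Any two nodes with different first coordinates share a hyperedge, so $H_c$ is connected.

Let $f_c$ be the map of $H_c$, and define the permutation $(\tau x)_{v,a}=x_{v,a-1}$. Then $f_1=\tau f_0$. Moreover, $\tau$ is an automorphism of $H_0$, since it shifts each sum by $k=0$. Hence $f_1^t=\tau^tf_0^t$, and the two trajectories from any initial condition have equal norms at all times.

The nodes $(v,0)$ span a complete hypergraph on $k+1$ nodes in $H_0$. Suppose $H_1$ contained one. Adding its $k+1$ hyperedge equations would give $k\sum a_i=k+1$, that is, $0=1$ in $\mathbb Z_k$. So $H_0$ and $H_1$ are not isomorphic. ∎

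## V. Feedback strategies on uniform hypergraphs

Consider the closed loop
$$x^+=Ax^{k-1}+s\|x\|^{k-2}x,\qquad s\ge0,\tag{9}$$
and let $\Omega_A^s$ be its domain of attraction in the orthant. For even $k$, the added term is the Z-identity feedback $s\mathcal I_zx^{k-1}$ on which the controller of [1] is built.

**Theorem 5.** Let $A,B\in\mathcal H$. If $\Omega_A^s=\Omega_B^s$ for two different gains $s\ge0$, or for one gain $s>\|A\|$, then $A=B$.

*Proof.* Let $\lambda=\|A\|$. On nonnegative unit vectors, the right side of (9) has norm at most $\lambda+s$. By Lemma 2, equality holds exactly at the dominant eigenvectors of $A$. So the nearest points outside $\Omega_A^s$ are $(\lambda+s)^{-1/(k-2)}\delta$, and $A$ and $B$ have the same dominant eigenpairs. Fix one, and let $M$ be the matrix of $A$ from Lemma 2.

The function $F=(Ax^k+s\|x\|^k)/(k(\lambda+s))$ satisfies (2), with
$$M_s=\frac{\lambda M+sI}{\lambda+s},$$
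and the same holds for $B$ with its own matrix. Thus Lemma 3 applies. The feedback terms cancel in $u^B-u^A$, which is therefore a polynomial of degree at most $k$. The proof of Theorem 1 now shows that $B-A$ is supported on $\ker(\lambda M+sI)$.

This kernel is trivial for $s>\lambda$. For two different gains the kernels are orthogonal, and only the zero tensor is supported on both. ∎

In particular, the open-loop domain and the domain for any one positive gain, however small, determine the hypergraph.

## VI. Feedback strategies on non-uniform hypergraphs

Let $\mathbf A=(A_1,\dots,A_{k-1})$, where $A_j$ is nonnegative and supersymmetric of order $j+1$. Consider
$$x^+=A_{k-1}x^{k-1}+\dots+A_1x+s\|x\|^2x,\tag{10}$$
with domain of attraction $\Omega^s_{\mathbf A}$ in the orthant. The tensors need not share an eigenvector.

**Theorem 6.** Let $\mathcal C$ be a compact set of such tuples, in each of which $A_1$ is irreducible and positive semidefinite with $\rho(A_1)<1$. There is $s_0$ such that the following holds for every $s\ge s_0$. If $\mathbf A,\mathbf B\in\mathcal C$ have equal domains for each of the gains $s,2s,\dots,(k-1)s$, then $\mathbf A=\mathbf B$.

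*Proof.* Rescaling the state by $\epsilon=s^{-1/2}$ turns (10) into
$$h_{\mathbf A,\epsilon}(x)=(A_1+\|x\|^2I)x+\sum_{j\ge2}\epsilon^{j-1}A_jx^j .$$

*Step 1: the boundary near a saddle.* Let $\delta>0$ be the unit Perron vector of $A_1$, and put $r=\sqrt{1-\rho(A_1)}$. Then $p=r\delta$ is a fixed point of $h_{\mathbf A,0}$. The Jacobian there has the eigenvalue $\nu=1+2r^2$ along $\delta$. On $\delta^\perp$ it equals $M=A_1+r^2I$, and $0\prec M\prec I$.

By the stable manifold theorem [16, Ch. 2], each map $h$ with parameters near $(\mathbf A,0)$ has a fixed point $p'>0$ near $p$. Its local stable manifold is a smooth graph $\{w(y)\delta+y\}$ over a fixed ball in $\delta^\perp$, and $w$ depends continuously on the parameters in the $C^1$ topology.

The map $h$ preserves order, and $h(cx)\le ch(x)$ for $0<c<1$ and $x\ge0$. The cubic term gives the stronger bound
$$h(cp')\le\big(1-(1-c^2)\|p'\|^2\big)cp' ,$$
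so every $cp'$ with $c<1$ is attracted to the origin. If $x$ lies on the stable manifold, it is not attracted. But $cx$ is, because $h^t(cx)\le ch^t(x)\le c'p'$ for large $t$ and some $c'<1$. Thus, in a fixed narrow cone around $\delta$, the stable manifold consists of the points where rays leave the domain. It is determined by the domain.

For $h_{\mathbf A,0}$, write $w(y)=r-\frac12y^\top Sy+O(\|y\|^3)$. Invariance gives $\nu S-MSM=2rI$, so
$$S=2r(\nu I-M^2)^{-1}.\tag{11}$$

*Step 2: the pairwise terms.* Suppose the theorem fails. Then there are $\epsilon_m\to0$ and $\mathbf A^m\ne\mathbf B^m$ whose rescaled maps have equal domains at the parameters $\epsilon_m/\sqrt i$, for $i=1,\dots,k-1$. By compactness, assume $\mathbf A^m\to\mathbf A$ and $\mathbf B^m\to\mathbf B$. Let $p_A,p_B$ be the saddles of the limit maps.

Being attracted to the origin is an open condition in the state and the parameters. The saddles for $\mathbf A^m$ lie outside the common domains, so $p_A$ is not attracted under $h_{\mathbf B,0}$. On the other hand,
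$$\|h_{\mathbf B,0}(x)\|\le(\rho(B_1)+\|x\|^2)\|x\|,$$
with equality in the orthant only on the Perron ray of $B_1$. Hence $\|p_A\|\ge\|p_B\|$, with equality only if $p_A=p_B$. By symmetry, $p_A=p_B=p$.

By Step 1, the stable manifolds for $\mathbf A^m$ and $\mathbf B^m$ coincide near $p$, and so do their limits. Call the limit $W$. Since $M\succ0$, equation (11) determines $M$ from $W$. Therefore $A_1=B_1$, and both limit maps equal one map $h$.

*Step 3: all terms.* Put
$$D_j^m(x)=\frac{\epsilon_m^{j-1}}{j+1}(B_j^m-A_j^m)x^{j+1},\qquad\gamma_m=\max_j\|D_j^m\|>0 .$$
Along a subsequence, $D_j^m/\gamma_m\to D_j$, and the forms $D_j$ are not all zero. At the parameter $\epsilon_m/\sqrt i$, the two maps differ by $\sum_ji^{-(j-1)/2}\nabla D_j^m$.

Near $p$, both maps send their common stable manifold into itself. Apply the mean value theorem to its defining function between the two images of a point, divide by $\gamma_m$, and pass to the limit. With $\psi(x_0\delta+y)=x_0-w(y)$, we obtain
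$$\sum_{j=1}^{k-1}i^{-(j-1)/2}\,\nabla\psi(h(x))^\top\nabla D_j(x)=0$$
for $x\in W$ near $p$ and $i=1,\dots,k-1$. The coefficients form an invertible Vandermonde matrix. So $\nabla\psi(h(x))^\top\nabla D_j(x)=0$ on $W$ for every $j$.

Choose $j$ with $D_j\ne0$. Let $x_0^{j+1-l}q(y)$ be its nonzero part of lowest degree $l$ in $y$. On $W$ we have $x_0=r+O(\|y\|^2)$ and $\nabla\psi(h(x))=\delta+SMy+O(\|y\|^2)$. The terms of degree $l$ give
$$(j+1-l)q+r(SMy)^\top\nabla q=0.$$
Since $SM\succ0$ and $0\le l\le j+1$, this operator multiplies each monomial of degree $l$, in eigencoordinates, by a positive number. Hence $q=0$, a contradiction. ∎

*Remark 3.* The number $k-1$ cannot be lowered in general. For $n=1$, each domain is an interval whose endpoint imposes one linear condition on the $k-1$ coefficients. Positive semidefiniteness is automatic when $A_1=I+\tau L$ comes from an Euler discretization with symmetric $L$ and a small step $\tau$.

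## VII. Examples and further discussions

*Steiner triple systems.* Let $k=3$, and suppose every pair of nodes lies in exactly one hyperedge. For a unit vector $x\ge0$ we have $f_i(x)\le(1-x_i^2)/2$, and so
$$Ax^3\le\tfrac12\sum_i(x_i-x_i^3)\le\frac{n-1}{2\sqrt n}.$$
Equality holds at $\delta=\mathbf 1/\sqrt n$, where $M=-\frac2{n-1}I$. All Steiner triple systems on $n$ nodes therefore share the dominant eigenpair, the associated box, and the curvatures. Yet Theorem 1 separates any two of them at third order. For the Fano plane, (5) and (6) give
$$g(y)=-\frac3{34}\|y\|^2+\frac{27\sqrt7}{935}\sum_{\{i,j,l\}\text{ a line}}y_iy_jy_l+O(\|y\|^4),$$
with $y\perp\mathbf 1$ written in node coordinates.

*Latin squares.* A Latin square of order $q$ defines a hypergraph whose nodes are its rows, columns and symbols, with one hyperedge per cell. Let $X_1,X_2,X_3$ be the sums of the state over the three classes. Then $X_1^+=X_2X_3$, and cyclically. The product $\Pi=X_1X_2X_3$ obeys $\Pi^+=\Pi^2$, and $X_i(t+2)=\Pi(t)X_i(t)$. Hence
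$$\Omega_A=\{x\ge0:X_1X_2X_3<1\}$$
for every square. There are $q^{(1-o(1))q^2}$ Latin squares [17, Ch. 17] and only $(3q)!$ relabellings. So $q^{(1-o(1))q^2}$ non-isomorphic hypergraphs share this domain. By Theorem 5, any positive gain separates them all.

*Directed hypergraphs.* Symmetry cannot be dropped from Theorem 1. Let $P$ be a form of degree $k-1$ with positive coefficients. For every $v>0$ with $P(v)=1$, the system $x^+=P(x)v$ has the domain $\{x\ge0:P(x)<1\}$, whatever the curvature of its boundary.

## VIII. Conclusions

For undirected uniform hypergraphs with nonnegative weights, the domain of attraction determines the hypergraph whenever its boundary has nonzero principal curvatures at a nearest point. It also does so for almost all simple hypergraphs of a fixed order. Exceptions exist, and one additional closed-loop domain resolves all of them. We have not classified the open-loop exceptions, and the gain $s_0$ in Theorem 6 is not explicit. All results assume exact knowledge of the domain.

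## References

[1] S. Cui, G. Zhang, H. Jardón-Kojakhmetov and M. Cao, "On discrete-time polynomial dynamical systems on hypergraphs," arXiv:2403.03416, 2024.

[2] C. Chen, "On the stability of multilinear dynamical systems," arXiv:2105.01041, 2021.

[3] S. Cui, Q. Zhao, G. Li, H. Jardón-Kojakhmetov and M. Cao, "Linear feedback controller for homogeneous polynomial systems," arXiv:2604.08721, 2026.

[4] S. Cui, G. Zhang, H. Jardón-Kojakhmetov and M. Cao, "Tensor-algebraic framework for nonlinear control: Spectral stability analysis and controller design of polynomial systems," arXiv:2611.20679, 2026.

[5] R. Delabays et al., "Hypergraph reconstruction from dynamics," arXiv:2402.00078, 2024.

[6] X. Mao, J. Pickard and C. Chen, "Data-driven tensor decomposition identification of homogeneous polynomial dynamical systems," arXiv:2604.03508, 2026.

[7] A. F. Beardon, "Polynomials with identical Julia sets," *Complex Variables Theory Appl.*, vol. 17, 1992.

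[8] H. Ye, "Rational functions with identical measure of maximal entropy," arXiv:1211.4303, 2012.

[9] Y. Zhang, "Measure rigidity for regular polynomial endomorphisms and applications," arXiv:2608.23749, 2026.

[10] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Math.*, vol. 7, 1938.

[11] T. G. Kolda and J. R. Mayo, "Shifted power method for computing tensor eigenpairs," *SIAM J. Matrix Anal. Appl.*, vol. 32, 2011.

[12] J. H. Hubbard and P. Papadopol, "Superattractive fixed points in $\mathbb C^n$," *Indiana Univ. Math. J.*, vol. 43, 1994.

[13] L. Lu and X. Peng, "Loose Laplacian spectra of random hypergraphs," arXiv:1109.3433, 2011.

[14] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[15] J.-Y. Cai, M. Fürer and N. Immerman, "An optimal lower bound on the number of variables for graph identification," *Combinatorica*, vol. 12, 1992.

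[16] J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems*. Springer, 1982.

[17] J. H. van Lint and R. M. Wilson, *A Course in Combinatorics*, 2nd ed. Cambridge University Press, 2001.
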